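\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{Tr}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\XX{\mathbb X}\def\YY{\mathbb Y}\def\KK{\mathbb K}
\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cX{\mathcal X}
\def\wh{\widehat}\def\wt{\widetilde}

\title{Adding Arbitrary Regression Procedures without Identifiability:\\ Oracle Inequalities and Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function is often a sum of components, each of which some method would learn well if it could be observed alone. Existing risk bounds for such sums concern particular estimators or require the components to be identifiable. We show that arbitrary regression procedures can be added. Given several learners, all treated as black boxes, we construct one predictor whose risk is controlled by their risks on the separate components. The bound holds for every decomposition of the regression function and every covariate distribution. One learner enters with leading constant one, and the others enter through the averages of their learning curves. We prove a matching lower bound. In particular, adding a $d$-dimensional linear component to a general learner costs $d\log(n/d)/n$ in risk and requires exponentially many calls in $d$. For linear smoothers the logarithm and the exponential cost both disappear. A semidefinite program yields one smoother whose bias is at most the smallest of the given biases and whose variance is at most the sum of the given variances, and the construction extends to out-of-sample prediction. Joint penalization can miss this benchmark by a power of $n$.
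\end{abstract}

\section{Introduction}

Different regression methods exploit different kinds of structure. Least squares exploits linearity, kernel ridge regression (KRR) exploits smoothness, and nearest neighbors, the lasso and neural networks adapt to various forms of low dimensionality. When a signal is a sum of such pieces, one would like a single predictor that inherits the strength of each method on the piece that suits it.

Suppose that we have $n$ independent observations
\begin{equation}\label{model}
Y_i=f^*(X_i)+\epsilon_i,\qquad \EE[\epsilon_i\mid X_i]=0 .
\end{equation}
Bing and Wang (2026) combine a linear model in $\RR^d$ with KRR by solving
\begin{equation}\label{joint}
\min_{\alpha\in\RR^d,\ g\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\bigl(Y_i-X_i^\top\alpha-g(X_i)\bigr)^2+\mu\|\alpha\|^2+\lambda\|g\|_K^2 .
\end{equation}
For $\mu=0$, their in-sample risk bound is at most their bound for KRR at $f^*-\langle\alpha,\cdot\rangle$, minimized over $\alpha$, plus $\sigma^2d/n$, where $\sigma^2$ is the noise variance. Both components act on the same input, and no condition is imposed to tell them apart.

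Their result suggests a general question. Let $A_0,\dots,A_m$ be any regression procedures, and let ${\sf Risk}(A_j,f_j)$ be the risk of $A_j$ when its responses are generated from $f_j$ alone. Is there a predictor $\wh f$, which sees only the data \eqref{model}, such that
\begin{equation}\label{goal}
{\sf Risk}(\wh f,f^*)^{1/2}\ \lesssim\ \inf_{f_0+\dots+f_m=f^*}\ \sum_{j=0}^m{\sf Risk}(A_j,f_j)^{1/2}\ ?
\end{equation}
The right side contains the actual risks. Hence \eqref{goal} would transfer every adaptivity property of the individual procedures to their sum.

Joint penalization does not achieve \eqref{goal}, even for least squares and KRR. Consider the first example of Bing and Wang, with $f^*(x)=2x+\sin(2\pi x)$ and the periodic spline kernel of order $q>1/2$, and take the design equispaced. The oracle in \eqref{goal} has risk $O(n^{-4q/(4q+1)})$. We show in Appendix~\ref{app_joint} that \eqref{joint} has risk at least of order $n^{-(4q-1)/(4q)}$ for every $(\mu,\lambda)$. For $q=1$ the two rates are $n^{-4/5}$ and $n^{-3/4}$. For general procedures there is not even a penalty to add.

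Our main result, Theorem~\ref{thm_main}, answers the question for arbitrary procedures and for the out-of-sample risk. Let ${\sf Risk}_t$ denote the risk with $t$ observations. For bounded $f^*$ and sub-Gaussian noise, the predictor of Section~\ref{sec_method} satisfies
\begin{equation}\label{main_intro}
{\sf Risk}_n(\wh f,f^*)^{1/2}\le\inf_{f_0+\dots+f_m=f^*}\Bigl\{{\sf Risk}_{(1-\gamma)n}(A_0,f_0)^{1/2}+C\sum_{j=1}^m\Bigl(\frac1{n+1}\sum_{t=0}^n{\sf Risk}_t(A_j,f_j)\Bigr)^{1/2}\Bigr\}.
\end{equation}
Here $\gamma\in(0,1)$ is arbitrary, $A_0$ is evaluated with slightly more noise, and $A_1,\dots,A_m$ are evaluated with Gaussian noise. The constant $C$ depends on neither the procedures nor the covariate distribution. For learning curves of order $t^{-a}$ with $a<1$, the average has the order of the last term, so \eqref{main_intro} gives the rate asked for in \eqref{goal}.

For parametric learning curves the average costs a logarithm. Theorem~\ref{thm_lower} shows that this loss is real: the worst-case price of adding a class to a procedure is the averaged minimax risk of that class. Theorem~\ref{thm_calls} shows that exponentially many calls to the procedure are also necessary. In Section~\ref{sec_linear} we remove both costs for linear smoothers. For them \eqref{goal} holds with constant one under every fixed design (Theorem~\ref{thm_fixed}), and an out-of-sample version holds under every covariate distribution (Theorem~\ref{thm_random}).

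\medskip
Fitting sums with several smoothers is the subject of additive modeling (Buja, Hastie and Tibshirani, 1989). The oracle properties proved there (Mammen, Linton and Nielsen, 1999; Horowitz, Klemel\"a and Mammen, 2006) concern individual components, are asymptotic, and need conditions on the design. In partially linear models, Rice (1986) found that joint penalization biases the linear coefficient, and Speckman (1988) gave a remedy that we revisit in Remark~\ref{rem_speckman}. More recently, Takhanov and Assylbekov (2026) analyze KRR with unpenalized features, and Gu (2026) uses a black-box learner to estimate a linear coefficient.

Aggregation also treats procedures as black boxes. Yang (2000) competes with the best of a list of procedures in averaged risk. There each procedure is trained on the full response, so the benchmark is poor when none of them can learn all of $f^*$. We use the progressive mixture method of that literature (Yang and Barron, 1999; Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). The closest analogue of \eqref{goal} that we know is due to Cutkosky (2019), who adds the iterates of online algorithms with worst-case regret bounds. A statistical procedure need not have any such bound. The idea of running a learner on invented labels comes from Ben-David, P\'al and Shalev-Shwartz (2009); see also Hopkins, Kane, Lovett and Mahajan (2022). We draw the labels from the learner's own predictions, which makes their cost proportional to its risk at the particular component and covariate distribution. To our knowledge, neither \eqref{main_intro} nor its counterpart for general linear smoothers has appeared before.

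\medskip
\noindent{\it Notation.} We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. Under random design the observations are i.i.d., and $X_i$ has law $\rho$ on a measurable space $\cX$. The norm of $L_2(\rho)$ is $\|\cdot\|_\rho$, and $\cR(\wh f)=\EE\|\wh f-f^*\|_\rho^2$. The vector of responses is $\YY$, and $f(\XX)$ is the vector of values of $f$ at the design points.

\section{Proposed Method}\label{sec_method}

A \emph{learner} $A$ is a measurable rule that maps a point $x$ and a finite, possibly empty, sample to a real number $A(x;(x_i,y_i)_{i\le t})$. We are given a \emph{base learner} $A_0$ and \emph{added learners} $A_1,\dots,A_m$. The method has four parameters: an integer $0\le k\le n$, a noise level $\tau>0$, a clipping level $B>0$ and a weight parameter $\eta>0$.

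The responses that $A_j$ ought to see are not observed, so we let $A_j$ generate them. Given the covariates, let $\Pi$ be the law of the array $z=(z_{j,t})_{j\in[m],t\in[n]}$ defined recursively by
\begin{equation}\label{prior}
z_{j,t}=A_j\bigl(X_t;(X_i,z_{j,i})_{i<t}\bigr)+\tau\xi_{j,t},
\end{equation}
where the $\xi_{j,t}$ are independent standard normal variables. Each array defines a sequence of predictors. The added learners are trained on their rows of $z$, and the base learner is trained on what remains of the first $k$ responses. For $k<t\le n+1$, put
\begin{equation}\label{expert}
g_t(x;z)=\Bigl[A_0\Bigl(x;\bigl(X_i,\,Y_i-\textstyle\sum_{j=1}^mz_{j,i}\bigr)_{i\le k}\Bigr)+\displaystyle\sum_{j=1}^mA_j\bigl(x;(X_i,z_{j,i})_{i<t}\bigr)\Bigr]_B,
\end{equation}
where $[\cdot]_B$ clips to $[-B,B]$. The remaining observations are used to weight the arrays:
\[
\pi_t({\rm d}z)\ \propto\ \exp\Bigl\{-\eta\sum_{k<s<t}\bigl(Y_s-g_s(X_s;z)\bigr)^2\Bigr\}\,\Pi({\rm d}z).
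\]
The proposed predictor is
\begin{equation}\label{predictor}
\wh f=\frac1{n-k+1}\sum_{t=k+1}^{n+1}\wh f_t,\qquad \wh f_t(x)=\int g_t(x;z)\,\pi_t({\rm d}z).
\end{equation}

\begin{remark}[Comparison with backfitting]
Backfitting feeds each learner the residuals of the others. These residuals contain estimation errors, and a general learner carries no guarantee on such data. In the analysis of \eqref{predictor}, a change of measure replaces $z_{j,t}$ by $f_j(X_t)+\tau\xi_{j,t}$. Every learner then sees an exact sample from its own component. This is why no stability or identifiability condition is needed.
\end{remark}

\section{Theoretical Analysis}\label{sec_theory}

The design is random throughout this section. Upper bounds are in Section~\ref{sec_upper} and lower bounds in Section~\ref{sec_lower}.

\subsection{Prediction risk bounds for arbitrary learners}\label{sec_upper}

\begin{assumption}\label{ass}
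For known $B,\sigma>0$, one has $|f^*|\le B$ and $\EE[e^{s\epsilon_i}\mid X_i]\le e^{s^2\sigma^2/2}$ for all $s\in\RR$.
\end{assumption}

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, independent of the data. The learning curve of an added learner at $f$, and its average, are
\[
r_t(A,f)=\EE\bigl\|A\bigl(\cdot\,;(X_i,f(X_i)+\tau\xi_i)_{i\le t}\bigr)-f\bigr\|_\rho^2,\qquad
\bar r_n(A,f)=\frac1{n+1}\sum_{t=0}^nr_t(A,f).
\]
The base learner is evaluated with the actual noise plus a Gaussian perturbation:
\[
r_k^+(A,f)=\EE\bigl\|A\bigl(\cdot\,;(X_i,f(X_i)+\epsilon_i+\sqrt m\,\tau\xi_i)_{i\le k}\bigr)-f\bigr\|_\rho^2 .
\]

\begin{theorem}\label{thm_main}
Suppose that Assumption~\ref{ass} holds. Take $\eta=1/(2\sigma^2+16B^2)$ and write $\kappa=(n+1)/(n-k+1)$. For all learners $A_0,\dots,A_m$, every $\rho$ and every decomposition $f^*=f_0+\dots+f_m$ into measurable functions, the predictor \eqref{predictor} satisfies
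\[
\cR(\wh f)\le\Bigl(\sqrt{r_k^+(A_0,f_0)}+\sum_{j=1}^m\sqrt{\kappa\,\bar r_n(A_j,f_j)}\Bigr)^2+\kappa\,\frac{\sigma^2+8B^2}{\tau^2}\sum_{j=1}^m\bar r_n(A_j,f_j).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

The choices $k=\lfloor(1-\gamma)n\rfloor$ and $\tau^2=\gamma\sigma^2/m$ give $\kappa\le1/\gamma$, and hence \eqref{main_intro} with $C$ depending only on $\gamma$, $m$ and $B/\sigma$. The predictor depends on neither $\rho$ nor the decomposition.

\begin{remark}[Polynomial rates are preserved]
Take $k=0$, $A_0\equiv0$ and $\tau=\sigma$. Then $\kappa=1$, and $r_0^+(A_0,f_0)=\|f_0\|_\rho^2$ is an approximation error. Suppose that $r_t(A_j,f_j)\le C_j(t+1)^{-a_j}$ for all $t$, with $0<a_j<1$. Summing over $t$ gives
\[
\cR(\wh f)^{1/2}\le\Bigl\|f^*-\sum_{j=1}^mf_j\Bigr\|_\rho+\Bigl(2+\frac{3B}\sigma\Bigr)\sum_{j=1}^m\Bigl(\frac{C_j}{1-a_j}\Bigr)^{1/2}n^{-a_j/2}.
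\]
Both $C_j$ and $a_j$ may depend on $f_j$ and $\rho$ in an unknown way. Thus adaptation to smoothness, to sparsity or to the intrinsic dimension of $\rho$ passes to the sum. The added learners need a guarantee only for Gaussian noise, whatever the law of the actual noise.
\end{remark}

The next corollary extends the linear augmentation of Bing and Wang from KRR to every regression method.

\begin{corollary}\label{cor_linear}
Suppose that Assumption~\ref{ass} holds and $\cX\subseteq\RR^d$ with $d\le n$. Fix $\gamma\in(0,1)$, and take $m=1$, $k=\lfloor(1-\gamma)n\rfloor$ and $\tau^2=\gamma\sigma^2$. There is a learner $A_1$ such that, for every $A_0$ and $\rho$,
\[
\cR(\wh f)^{1/2}\le\inf_\alpha\ r_k^+\bigl(A_0,f^*-\langle\alpha,\cdot\rangle\bigr)^{1/2}+C\Bigl(\frac{d\log(en/d)}n\Bigr)^{1/2}.
\]
The infimum is over all $\alpha$ with $|\langle\alpha,X_1\rangle|\le B$ almost surely, and $C$ depends only on $(B,\sigma,\gamma)$.
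\end{corollary}
\begin{proof}
See Appendix~\ref{app_cor}.
\end{proof}

\subsection{Lower bounds on the risk and on the number of calls}\label{sec_lower}

Here $m=1$, $\tau=1$, and the noise is standard normal and independent of the covariates. Thus $r_k^+$ refers to noise of variance two. For a class $\cG$ of functions $\cX\to[-1,1]$, define the averaged minimax risk
\[
\Delta_n(\cG)=\inf_A\sup_{g\in\cG}\bar r_n(A,g).
\]
Apply Theorem~\ref{thm_main} with $k=\lceil n/2\rceil$ and $B=3$. It shows that $\cG$ can be added to any base learner with
\begin{equation}\label{price}
\cR(\wh f)\le2r_k^+(A_0,f_0)+C\Delta_n(\cG)\qquad\text{whenever } f^*\in f_0+\cG\text{ and }|f^*|\le3,
\end{equation}
where $C$ is an absolute constant. To show that the second term cannot be reduced, we append to the covariate $X$ an independent coordinate $U$, uniform on $[0,1]$. This leaves \eqref{price} valid.

\begin{theorem}\label{thm_lower}
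Suppose that $\cG$ contains $2^L$ functions at mutual distance at least $\delta$ in $L_2(\rho)$, where $L$ is an integer with $1\le L\le n\delta^2/512$. Then there are a finite class $\cF$ of functions of $(X,U)$, bounded by $2$, and a learner $A_0$ such that
\[
\sup_{k\ge n/2}\ \sup_{f\in\cF}r_k^+(A_0,f)\le9e^{-n\delta^2/512},\qquad
\inf_{\wt f}\sup_{f^*\in\cF+\cG}\cR(\wt f)\ge\frac L{8n},
\]
where the infimum is over all predictors based on $n$ observations. If $n\Delta_n(\cG)\ge1024$, the hypothesis holds with $\delta^2=\Delta_n(\cG)/2$ and $L=\lfloor n\Delta_n(\cG)/1024\rfloor$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Consequently, for every class with $n\Delta_n(\cG)\ge2048\log n$ and $n\ge2$, there is a problem with risk at most $9/n^2$ whose minimax risk rises to at least $2^{-14}\Delta_n(\cG)$ once $\cG$ is added. The price in \eqref{price} is therefore of the right order for each such class.

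\begin{remark}[The price of a linear component]
Let $X$ be uniform on the standard basis of $\RR^d$, and let $\cG=\{\langle\alpha,\cdot\rangle:\alpha\in[-1,1]^d\}$. A ball of radius $\delta\sqrt d$ has volume at most $(\delta\sqrt{2\pi e})^d$, so $\cG$ contains at least $(3\delta)^{-d}$ functions at mutual distance at least $\delta$. Take $\delta=(d/n)^{1/4}$, with $n/d$ above an absolute constant. Theorem~\ref{thm_lower} then gives a base risk of at most $9e^{-\sqrt{nd}/512}$ and a lower bound of order $d\log(n/d)/n$ for the sum. The logarithm in Corollary~\ref{cor_linear} is thus necessary, even when $d=1$.
\end{remark}

The integral in \eqref{predictor} is expensive, and this too is unavoidable. A \emph{wrapper with $M$ calls} is a possibly randomized predictor that may adaptively submit $M$ samples of its choice to $A_0$. It receives the whole fitted function each time and has no other information about $A_0$.

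\begin{theorem}\label{thm_calls}
Let $X$ be uniform on the standard basis of $\RR^d$, and let the covariate be $(X,U)$. For every $n$ and every wrapper $\wt f$ with at most $2^{d-2}$ calls, there are a learner $A_0$ and a function $f^*=f_0+\langle\alpha,X\rangle$, with $|f^*|\le1$ and $\alpha\in[-1,1]^d$, such that
\[
r_k^+(A_0,f_0)\le9d\,e^{-k/(17d)}\quad\text{for all }k,\qquad\cR(\wt f)\ge\frac18 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_calls}.
\end{proof}

For $n=d^2$, the predictor \eqref{predictor} has risk $O(d^{-1}\log d)$ on the same problems. Efficient addition therefore needs some structure in the learners. The next section shows that linearity in the responses is enough.

\section{Exact Addition of Linear Smoothers}\label{sec_linear}

A linear smoother has fitted values $S\YY$, where the matrix $S$ depends only on the covariates. Examples are KRR, splines, local polynomials and nearest neighbors. In this section we assume only that $\EE[\epsilon_i^2\mid X_i]=\sigma^2>0$.

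Let $S_1,\dots,S_m$ be arbitrary real $N\times N$ matrices. For $\beta\ge1$, put $c_1=1$, $c_2=\dots=c_m=\beta$, and
\[
M(S)=(I-S)^\top(I-S),\qquad J_\beta(S)=\|S\|_F^2+(\beta-1)\sum_{i=1}^NS_{ii}^2 .
\]
We define their sum by
\begin{equation}\label{sdp}
S^{(\beta)}=\argmin_S\bigl\{J_\beta(S):\ M(S)\preceq c_j^2M(S_j)\ \text{for } j\in[m],\ \ 0\le S_{ii}\le1\ \text{for } i\in[N]\bigr\},
\end{equation}
and write $S_1\oplus\dots\oplus S_m$ for $S^{(1)}$. The feasible set is closed, convex and contains $I$, so the solution exists and is unique. By taking Schur complements, \eqref{sdp} becomes a semidefinite program of size polynomial in $N$ and $m$.

Under a fixed design, take $N=n$. The in-sample risk of $S$ at $f$ is
\[
\cR_n(S,f)=b(S,f)^2+\sigma^2v(S),\qquad b(S,f)^2=\frac1n\|(I-S)f(\XX)\|^2,\quad v(S)=\frac1n\|S\|_F^2 .
\]

\begin{theorem}\label{thm_fixed}
The smoother $S=S_1\oplus\dots\oplus S_m$ satisfies $b(S,f)\le\min_jb(S_j,f)$ for every $f$, and $v(S)\le\sum_jv(S_j)$. Hence, for every design,
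\begin{equation}\label{fixed}
\cR_n(S,f^*)\le\inf_{f_1+\dots+f_m=f^*}\Bigl(\sum_{j=1}^mb(S_j,f_j)\Bigr)^2+\sigma^2\sum_{j=1}^mv(S_j).
\end{equation}
In particular, $\cR_n(S,f^*)^{1/2}\le\sum_j\cR_n(S_j,f_j)^{1/2}$ for every decomposition of $f^*$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_linear}.
\end{proof}

\begin{remark}[Sharpness]
Let the $S_j$ project onto mutually orthogonal subspaces. Every matrix that reproduces these subspaces has $v\ge\sum_jv(S_j)$. The sum $S$ is the projection onto their span, and \eqref{fixed} is an equality for every $f^*$. If a factor of four is tolerated in \eqref{fixed}, there is an elementary alternative to \eqref{sdp}: project onto the span of all right singular vectors of the matrices $I-S_j$ with singular value below $1/2$. The program is needed to guarantee that nothing is lost.
\end{remark}

\begin{remark}[A closed form for a linear component]\label{rem_speckman}
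When $m=2$ and $S_2$ is least squares on $\XX\in\RR^{n\times d}$, inequality \eqref{fixed} gives
\begin{equation}\label{aug}
\cR_n(S,f^*)\le\inf_{\alpha\in\RR^d}\cR_n\bigl(S_1,f^*-\langle\alpha,\cdot\rangle\bigr)+\frac{\sigma^2d}n .
\end{equation}
In this special case the partial residual estimator of Speckman (1988) also satisfies \eqref{aug}. Its matrix is $S=P+(I-P)S_1$, where $P$ projects onto the columns of $(I-S_1)\XX$. Indeed, $\|(I-S)u\|=\min_\alpha\|(I-S_1)(u-\XX\alpha)\|$ and $\|S\|_F^2\le d+\|S_1\|_F^2$.
\end{remark}

We now turn to random design and take $N=n+1$, treating the test point as an extra design point. A \emph{smoothing rule} is a measurable map from $\cX^{n+1}$ to $(n+1)\times(n+1)$ matrices such that permuting the points permutes the rows and columns in the same way. For a rule $S_j$ evaluated at $n+1$ independent draws from $\rho$, put
\[
b_j(f)^2=\frac{\EE\|(I-S_j)f(\XX)\|^2}{n+1},\qquad v_j=\frac{\EE\|S_j\|_F^2}{n+1}.
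\]
Any predictor that is linear in the responses and symmetric in the observations defines a rule with zero diagonal. Row $i$ holds the weights used to predict at $X_i$ from the other $n$ points. The out-of-sample risk of that predictor at $f$ is exactly $b_j(f)^2+\sigma^2v_j$.

Given rules $S_1,\dots,S_m$ and a test point $x$, we solve \eqref{sdp} at $(X_1,\dots,X_n,x)$ and predict by
\begin{equation}\label{pred_linear}
\wh f_\beta(x)=\sum_{i=1}^nS^{(\beta)}_{n+1,i}\,Y_i .
\end{equation}
Including the test point in this way follows Vovk (2001), Azoury and Warmuth (2001) and Forster and Warmuth (2002). The parameter $\beta$ discourages weight on the missing response.

\begin{theorem}\label{thm_random}
Let $S_1,\dots,S_m$ be smoothing rules, and suppose that $S_1$ has zero diagonal. For every $\rho$, $\beta\ge1$, $B\ge0$ and every decomposition $f^*=f_1+\dots+f_m$,
\[
\cR(\wh f_\beta)^{1/2}\le\Bigl(1+\frac B{\sigma\sqrt\beta}\Bigr)\Bigl\{\Bigl(\sum_{j=1}^mc_jb_j(f_j)\Bigr)^2+\sigma^2\sum_{j=1}^mc_j^2v_j\Bigr\}^{1/2}+\bigl\|(|f^*|-B)_+\bigr\|_\rho .
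\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_linear}.
\end{proof}

\begin{remark}[Easier components are asymptotically free]
Let $|f^*|\le B$ with $B/\sigma$ fixed. Suppose that $m$ is fixed and that the risks of components $2,\dots,m$ are of smaller order than the risk of the first. If $\beta\to\infty$ slowly enough, then $\cR(\wh f_\beta)$ is at most $1+o(1)$ times the risk of the first smoother on its own component. For example, let $S_2$ project onto the columns of the $(n+1)\times d$ design matrix. Then
\[
\cR(\wh f_\beta)\le\Bigl(1+\frac B{\sigma\sqrt\beta}\Bigr)^2\Bigl\{\inf_{\alpha\in\RR^d}b_1\bigl(f^*-\langle\alpha,\cdot\rangle\bigr)^2+\sigma^2v_1+\frac{\beta^2\sigma^2d}{n+1}\Bigr\}.
\]
This holds for every linear smoother, with no moment or eigenvalue condition on the covariates.
\end{remark}

\begin{remark}[The size of $f^*$ must enter]
Let $\rho(E)=1/n$ with $n\ge2$, and put $\phi_1=1$ and $\phi_2=1+\mathbf 1_E$. The predictor $\phi_j(x)\,n^{-1}\sum_iY_i/\phi_j(X_i)$ has no bias on multiples of $\phi_j$, and $v_j\le4/n$. Sums of such multiples include $\pm B\mathbf 1_E$. With probability at least $1/4$ no observation falls in $E$, so every predictor has risk at least $B^2/(4n)$ at one of these two functions, however small $\sigma$ is.
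\end{remark}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43, 211--246.
\item Ben-David, S., P\'al, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. \emph{Conference on Learning Theory}.
\item Bing, X. and Wang, C. (2026). Adaptive kernel ridge regression with linear structure: sharp oracle inequalities and minimax optimality. arXiv:2605.11806.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.
\item Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.
\item Cutkosky, A. (2019). Combining online learning guarantees. \emph{Conference on Learning Theory}.
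\item Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. \emph{Conference on Learning Theory}.
\item Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. \emph{Bernoulli} 12, 271--298.
\item Juditsky, A., Rigollet, P. and Tsybakov, A. (2008). Learning by mirror averaging. \emph{Ann. Statist.} 36, 2183--2206.
\item Luenberger, D. (1969). \emph{Optimization by Vector Space Methods}. Wiley.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27, 1443--1490.
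\item Rice, J. (1986). Convergence rates for partially splined models. \emph{Statist. Probab. Lett.} 4, 203--208.
\item Rotfel'd, S. (1969). The singular numbers of the sum of completely continuous operators. \emph{Topics in Mathematical Physics} 3, 73--78.
\item Speckman, P. (1988). Kernel smoothing in partial linear models. \emph{J. R. Stat. Soc. B} 50, 413--436.
\item Takhanov, R. and Assylbekov, Z. (2026). Conditional KRR: injecting unpenalized features into kernel methods with applications to kernel thresholding. arXiv:2605.26067.
\item Vovk, V. (2001). Competitive on-line statistics. \emph{Int. Stat. Rev.} 69, 213--248.
\item Yang, Y. (2000). Combining different procedures for adaptive regression. \emph{J. Multivariate Anal.} 74, 135--161.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
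\end{list}}

\appendix
\section*{Appendix}
Appendix~\ref{app_general} proves the results on arbitrary learners. Appendix~\ref{app_joint} treats the spline example of the Introduction, and Appendix~\ref{app_linear} proves the results on linear smoothers.

\section{Main proofs for Section~\ref{sec_theory}}\label{app_general}

\subsection{Proof of Theorem~\ref{thm_main}}\label{app_main}

We may assume that the right side is finite. Let $(X_{n+1},Y_{n+1})$ be one more independent observation. Define
\[
\ell_t(z)=\bigl(Y_t-g_t(X_t;z)\bigr)^2-\epsilon_t^2,\qquad
W_t=\int\exp\Bigl\{-\eta\sum_{k<s\le t}\ell_s(z)\Bigr\}\Pi({\rm d}z),
\]
so that $W_k=1$. Since $|\ell_t(z)|\le4B^2+4B|\epsilon_t|$, each $\log W_t$ is integrable.

\medskip\noindent\emph{Step 1: the mixture bound.} We show that
\begin{equation}\label{step1}
\eta\sum_{t=k+1}^{n+1}\cR(\wh f_t)\le-\EE\log W_{n+1}.
\end{equation}
Both $g_t(x;z)$ and the density of $\pi_t$ with respect to $\Pi$ depend on $z$ only through its first $t-1$ columns. By \eqref{prior}, the law of these columns under $\Pi$ depends only on $X_1,\dots,X_{t-1}$. Hence the law of $g_t(x;z)$ under $\pi_t$, and in particular $\wh f_t(x)$, is determined by $x$ and the first $t-1$ observations.

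Put $u(z)=g_t(X_t;z)-\wh f_t(X_t)$ and $a=f^*(X_t)-\wh f_t(X_t)$. Then $|u|\le 2B$, $|a|\le2B$, $\int u\,{\rm d}\pi_t=0$, and
\begin{equation}\label{ratio}
\frac{W_t}{W_{t-1}}=e^{-\eta(a^2+2a\epsilon_t)}\int e^{-\eta u^2+2\eta ua+2\eta u\epsilon_t}\,{\rm d}\pi_t .
\end{equation}
Condition on $X_t$ and the first $t-1$ observations, and let $y=2\eta ua$. The choice of $\eta$ gives $|y|\le8\eta B^2\le1/2$ and
\[
\eta(1-2\eta\sigma^2)u^2=16\eta^2B^2u^2\ge y^2 .
\]
By Assumption~\ref{ass}, the conditional expectation of the integrand in \eqref{ratio} is at most $e^{y-y^2}$, which is at most $1+y$ for $|y|\le1/2$. The integral therefore has conditional expectation at most one. By Jensen's inequality, its logarithm has nonpositive expectation. Thus $\EE\log(W_t/W_{t-1})\le-\eta\EE a^2=-\eta\cR(\wh f_t)$, and summing over $t$ proves \eqref{step1}.

\medskip\noindent\emph{Step 2: change of measure.} Given the data, let $\Gamma$ be the law of the array $z_{j,t}=f_j(X_t)+\tau\xi_{j,t}$. Jensen's inequality gives
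\begin{equation}\label{dv}
-\log W_{n+1}\le\eta\sum_{t=k+1}^{n+1}\int\ell_t\,{\rm d}\Gamma+{\rm KL}(\Gamma\,\|\,\Pi).
\end{equation}
Under both laws the rows are independent, and each entry is normal with variance $\tau^2$ given the earlier entries of its row. The chain rule yields
\[
{\rm KL}(\Gamma\,\|\,\Pi)=\frac1{2\tau^2}\sum_{j=1}^m\sum_{t=1}^n\int\bigl\{f_j(X_t)-A_j\bigl(X_t;(X_i,z_{j,i})_{i<t}\bigr)\bigr\}^2\,\Gamma({\rm d}z).
\]
The expectation of the integral is $r_{t-1}(A_j,f_j)$. Therefore
\begin{equation}\label{kl}
\EE\,{\rm KL}(\Gamma\,\|\,\Pi)\le\frac{n+1}{2\tau^2}\sum_{j=1}^m\bar r_n(A_j,f_j).
\end{equation}

\medskip\noindent\emph{Step 3: the loss under $\Gamma$.} Under $\Gamma$, the variable $g_t(X_t;z)$ is a function of $X_t$, the first $t-1$ observations and the $\xi_{j,i}$. Given these, $\epsilon_t$ is centered. Hence
\[
e_t:=\EE\int\ell_t\,{\rm d}\Gamma=\EE\int\bigl(g_t(X_t;z)-f^*(X_t)\bigr)^2\,\Gamma({\rm d}z).
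\]
The responses given to $A_0$ in \eqref{expert} are now $f_0(X_i)+\epsilon_i-\tau\sum_j\xi_{j,i}$ for $i\le k$. They have the law used to define $r_k^+(A_0,f_0)$, and $X_t$ is independent of this sample. Clipping does not increase the distance to $f^*$. Minkowski's inequality thus gives
\[
e_t^{1/2}\le r_k^+(A_0,f_0)^{1/2}+\sum_{j=1}^mr_{t-1}(A_j,f_j)^{1/2}.
\]
Applying it again to the average over $t$, we obtain
\begin{equation}\label{avg}
\Bigl(\frac1{n-k+1}\sum_{t=k+1}^{n+1}e_t\Bigr)^{1/2}\le r_k^+(A_0,f_0)^{1/2}+\sum_{j=1}^m\bigl(\kappa\,\bar r_n(A_j,f_j)\bigr)^{1/2}.
\end{equation}
By convexity, $\cR(\wh f)$ is at most the average of the $\cR(\wh f_t)$. The theorem follows from \eqref{step1} and \eqref{dv}--\eqref{avg}, because $1/(2\eta)=\sigma^2+8B^2$. \qed

\subsection{Proof of Corollary~\ref{cor_linear}}\label{app_cor}

We use the unregularized Vovk--Azoury--Warmuth predictor. Given $(X_i,z_i)_{i\le t}$ and a test point $X_{t+1}$, let $P$ project onto the columns of the $(t+1)\times d$ matrix with rows $X_1^\top,\dots,X_{t+1}^\top$. The learner $A_1$ predicts $[\sum_{l\le t}P_{t+1,l}z_l]_B$.

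Let $\theta_i=\langle\alpha,X_i\rangle\in[-B,B]$ and $z_i=\theta_i+\tau\xi_i$. Since $P\theta=\theta$, the unclipped error in predicting $\theta_i$ from the other $t$ points is $-P_{ii}\theta_i+\tau\sum_{l\ne i}P_{il}\xi_l$. Given the design, the mean squares of these errors sum to at most $\max\{B^2,\tau^2\}\|P\|_F^2$. By exchangeability and $\|P\|_F^2\le d$,
\[
r_t(A_1,\langle\alpha,\cdot\rangle)\le\min\Bigl\{4B^2,\ \frac{\max\{B^2,\tau^2\}\,d}{t+1}\Bigr\}.
\]
Use the first bound for $t<d$ and the second for $t\ge d$. This gives
\[
\bar r_n(A_1,\langle\alpha,\cdot\rangle)\le\frac d{n+1}\Bigl(4B^2+\max\{B^2,\tau^2\}\log\frac{n+1}d\Bigr).
\]
Now apply Theorem~\ref{thm_main} with $\kappa\le1/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

Each member of $\cF$ will consist of a weak signal and an easily recognized label taken from $-\cG$. Adding $\cG$ can erase the label.

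Index the separated functions as $g_\omega$, $\omega\in\{0,1\}^L$. Split $[0,1]$ into intervals $I_1,\dots,I_L$ of equal length, and set
\[
a=\sqrt{L/n},\qquad h_\omega(u)=a\sum_{l=1}^L\omega_l\mathbf 1\{u\in I_l\},\qquad\cF=\{h_\omega-g_\omega:\omega\in\{0,1\}^L\}.
\]
We have $a\le\delta/2\le1$, so the members of $\cF$ are bounded by $2$. The difference $w$ of two distinct members satisfies $|w|\le3$ and $\EE w^2\ge(\delta-a)^2\ge\delta^2/4$.

Let $A_0$ be least squares over $\cF$, and let $\zeta\sim N(0,2)$ denote the noise. When the truth is $f\in\cF$, Chernoff's bound shows that another member $f+w$ fits $k$ observations at least as well with probability at most
\[
\bigl(\EE e^{-(w^2-2w\zeta)/8}\bigr)^k=\bigl(\EE e^{-w^2/16}\bigr)^k\le\bigl(1-\EE w^2/32\bigr)^k\le e^{-k\delta^2/128}.
\]
Here we used $e^{-y}\le1-y/2$ on $[0,1]$. For $k\ge n/2$, the probability of any error is at most $2^Le^{-n\delta^2/256}\le e^{-n\delta^2/512}$. The loss never exceeds $9$, which proves the first bound.

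The class $\cF+\cG$ contains every $h_\omega$, and we apply Assouad's argument to these functions. Suppose that $\omega$ and $\omega'$ differ only in coordinate $l$. The laws of the two samples have Kullback--Leibler divergence $na^2/(2L)=1/2$, so their total variation distance is at most $1/2$. For any function, its squared distances to $h_\omega$ and $h_{\omega'}$ on $\{U\in I_l\}$ sum to at least $a^2/(2L)$. The risk on this set, averaged over the two hypotheses, is therefore at least $a^2/(8L)$. Averaging over $\omega$ and summing over $l$ gives the lower bound $a^2/8=L/(8n)$.

For the last claim, write $\Delta=\Delta_n(\cG)$. The stated values satisfy $1\le L\le n\delta^2/512$. Suppose that $\cG$ does not contain $2^L$ functions at mutual distance at least $\delta$. Then it has a $\delta$-net $\cG_0\subseteq\cG$ with fewer than $2^L$ elements. Step 1 of Appendix~\ref{app_main} applies unchanged with $k=0$, $\eta=1/18$, $\Pi$ uniform on $\cG_0$ and $g_t(\cdot\,;z)=z$. The resulting $\wh f_1,\dots,\wh f_{n+1}$ define a learner $A$. In $W_{n+1}$, keep only the element of $\cG_0$ nearest to the truth. Then \eqref{step1} gives
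\[
\sup_{g\in\cG}\bar r_n(A,g)\le\delta^2+\frac{18L\log2}{n+1}\le\frac\Delta2+\frac{13\Delta}{1024}<\Delta,
\]
which contradicts the definition of $\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm_calls}}\label{app_calls}

Split $[0,1]$ into $4n$ equal cells. Let $\mathcal H$ be the set of functions of $u$ that are constant on each cell, with values $\pm1/2$. A \emph{table} assigns a function $h_a\in\mathcal H$ to each key $a\in\{-1,1\}^d$. Given a table, put $f_a(x,u)=\langle a,x\rangle+h_a(u)$. The associated learner $A_0$ computes
\[
\wh a_l={\rm sign}\Bigl(\sum_iY_i\mathbf 1\{X_i=e_l\}\Bigr),\qquad l\in[d],
\]
with ${\rm sign}(0)=1$, and returns $f_{\wh a}$.

Suppose that the truth is $f_a$ and the noise is $N(0,2)$. On $\{X=e_l\}$ we have $a_lf_a\ge1/2$, so
\[
\EE\exp\bigl(-a_lY\mathbf 1\{X=e_l\}/4\bigr)\le1-\frac{1-e^{-1/16}}d\le e^{-1/(17d)}.
\]
Chernoff's bound and $|f_a-f_{\wh a}|\le3$ give $r_k^+(A_0,f_a)\le9d\,e^{-k/(17d)}$ for every table and every key. We take $f_0=f_a$ and $\alpha=-a$, so that $f^*=h_a$.

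It remains to choose the table and the key. Draw a table $\wt T$, a function $h\in\mathcal H$ and a key $a$ independently and uniformly. Let $T$ be $\wt T$ with its entry at $a$ replaced by $h$, and generate the data from $f^*=h$. Run the wrapper twice with the same data and the same internal randomness, once against the learner of $T$ and once against that of $\wt T$.

The second run carries no information about the values of $h$ on cells without observations. These cells have total mass at least $3/4$, so the expected loss of that run is at least $3/16$. That run and its loss are independent of $a$, and its calls produce at most $2^{d-2}$ keys $\wh a$. Conditionally on the run and its loss, none of these keys equals $a$ with probability at least $3/4$. On that event the two runs coincide. The expected loss of the first run is thus at least $9/64>1/8$, and some realization of $(T,a)$ has the required property. \qed

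\section{Comparison with joint penalization}\label{app_joint}

Let $X_i=i/n$ and $K(x,x')=1+\sum_{l\ne0}|l|^{-2q}e^{2\pi{\rm i}l(x-x')}$ with $q>1/2$. Write $S_\lambda$ for the KRR smoother, $P$ for least squares on the single covariate, and $S_{\mu,\lambda}$ for the smoother defined by \eqref{joint}. Constants in this section depend only on $q$ and $\sigma$.

\begin{proposition}\label{prop_joint}
For $f^*(x)=2x+\sin(2\pi x)$ and $n\ge8$,
\[
\inf_{\mu\ge0,\,\lambda>0}\cR_n(S_{\mu,\lambda},f^*)\gtrsim n^{-\frac{4q-1}{4q}},\qquad
\inf_{\lambda>0}\cR_n(S_\lambda\oplus P,f^*)\lesssim n^{-\frac{4q}{4q+1}} .
\]
\end{proposition}

\begin{proof}
Use the inner product $\langle u,w\rangle_n=u^\top w/n$. Let $x=(X_i)_i$, $s=(\sin2\pi X_i)_i$ and $\lambda=h^{2q}$. The matrix $\KK=(K(X_i,X_j)/n)_{i,j}$ is circulant. Its eigenvalue at frequency $l\in(-n/2,n/2]$ is
\[
\sum_{l'\equiv l\ ({\rm mod}\ n)}(1\vee|l'|)^{-2q}\asymp(1\vee|l|)^{-2q}.
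\]
Hence $R=I-S_\lambda=\lambda(\KK+\lambda I)^{-1}$ has eigenvalues $\varrho_l\asymp\min\{1,(h(1\vee|l|))^{2q}\}$, and $Rs=\varrho_1s$.

For an $n$th root of unity $\omega\ne1$, one has $\sum_{i=1}^ni\omega^i=n\omega/(\omega-1)$. It follows that the Fourier coefficients of $x$ satisfy $|\wh x_l|\asymp(1\vee|l|)^{-1}$, and that $\langle x,s\rangle_n=-\cot(\pi/n)/(2n)\le-1/8$.

Minimizing \eqref{joint} over $g$ leaves $\langle\YY-\alpha x,R(\YY-\alpha x)\rangle_n+\mu\alpha^2$. Thus
\[
\wh\alpha=\frac{\langle x,R\YY\rangle_n}{\mu+\langle x,Rx\rangle_n},\qquad S_{\mu,\lambda}\YY=S_\lambda\YY+\wh\alpha Rx .
\]
In particular $S_{\mu,\lambda}\succeq S_\lambda\succeq0$, so $v(S_{\mu,\lambda})\ge v(S_\lambda)$. The bias vector is
\[
(I-S_{\mu,\lambda})(2x+s)=\varrho_1s+cRx,\qquad
c=\frac{2\mu-\varrho_1\langle x,s\rangle_n}{\mu+\langle x,Rx\rangle_n}\ge\min\Bigl\{2,\frac{\varrho_1}{8\langle x,Rx\rangle_n}\Bigr\}.
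\]
Since $s$ has only the frequencies $\pm1$, the squared bias is at least $c^2\sum_{|l|\ge2}\varrho_l^2|\wh x_l|^2$.

Suppose that $8/n\le h\le1$. As $2q>1$, we have $\langle x,Rx\rangle_n=\sum_l\varrho_l|\wh x_l|^2\lesssim h$, so $c\gtrsim h^{2q-1}$. The frequencies in $[2/h,4/h]$ give $\sum_{|l|\ge2}\varrho_l^2|\wh x_l|^2\gtrsim h$. The frequencies $|l|\le1/h$ give $v(S_\lambda)\gtrsim1/(nh)$. The risk is therefore at least of order
\[
h^{4q-1}+\frac1{nh}\gtrsim n^{-(4q-1)/(4q)} .
\]
If $h<8/n$, then $v(S_\lambda)\gtrsim1$. If $h>1$, then $c\gtrsim1$ and $\varrho_2\gtrsim1$, so the squared bias is $\gtrsim1$. This proves the first claim.

For $h\le1$, KRR at the function $\sin(2\pi x)$ has risk $\varrho_1^2/2+\sigma^2n^{-1}\sum_l(1-\varrho_l)^2\lesssim h^{4q}+1/(nh)$. Take $h=n^{-1/(4q+1)}$ and apply \eqref{aug}.
\end{proof}

When $\mu=0$, the risk of \eqref{joint} does not depend on the linear part of $f^*$. At $f^*(x)=\sin(2\pi x)$, the unpenalized linear term therefore makes optimally tuned KRR worse by a power of $n$. This is consistent with the theorems of Bing and Wang, which compare upper bounds on the two risks.

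\section{Main proofs for Section~\ref{sec_linear}}\label{app_linear}

The constraints in \eqref{sdp} control the bias. The following lemma shows that they can all be met at an additive cost in variance.

\begin{lemma}\label{lem_sdp}
The solution of \eqref{sdp} satisfies $J_\beta(S^{(\beta)})\le V:=J_\beta(S_1)+\beta^2\sum_{j\ge2}\|S_j\|_F^2$.
\end{lemma}

\begin{proof}
For $\Lambda\succeq0$, define
\[
\varphi_\beta(\Lambda)=\min_{S\in\RR^{N\times N}}\bigl\{J_\beta(S)+\tr(\Lambda M(S))\bigr\},\qquad H(\Lambda)=I-(I+\Lambda)^{-1}.
\]
The minimization separates over the rows of $S$. Let $s^\top$ be row $i$, and write $H=H(\Lambda)$ and $h=H_{ii}\in[0,1)$. This row contributes
\[
\|s\|^2+(e_i-s)^\top\Lambda(e_i-s)+(\beta-1)s_i^2=h+(s-He_i)^\top(I+\Lambda)(s-He_i)+(\beta-1)s_i^2 .
\]
For fixed $s_i$, the minimum of the quadratic form on the right is $(s_i-h)^2/(1-h)$, because $((I+\Lambda)^{-1})_{ii}=1-h$. The best value of $s_i$ is then $h/\{1+(\beta-1)(1-h)\}$, which lies in $[0,1]$. Substituting it gives
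\[
\varphi_\beta(\Lambda)=\sum_{i=1}^N\psi_\beta\bigl(H(\Lambda)_{ii}\bigr),\qquad\psi_\beta(h)=\frac{\beta h}{\beta-(\beta-1)h}.
\]
In particular, the constraints $0\le S_{ii}\le1$ do not change the minimum. Also $\varphi_1(\Lambda)=\tr H(\Lambda)$, and $0\le\psi_\beta'\le\beta^2$ on $[0,1]$.

Now let $\Lambda=\Lambda_1+\dots+\Lambda_m$ with all $\Lambda_j\succeq0$. Since $(I+\Lambda)^{-1}\preceq(I+\Lambda_j)^{-1}$,
\[
\varphi_1(\Lambda)=\sum_j\tr\bigl(\Lambda_j(I+\Lambda)^{-1}\bigr)\le\sum_j\varphi_1(\Lambda_j),
\]
which is a case of the trace inequality of Rotfel'd (1969). Moreover $H(\Lambda)_{ii}\ge H(\Lambda_1)_{ii}$ for every $i$. The bound on $\psi_\beta'$ yields
\[
\varphi_\beta(\Lambda)\le\varphi_\beta(\Lambda_1)+\beta^2\{\varphi_1(\Lambda)-\varphi_1(\Lambda_1)\}\le\varphi_\beta(\Lambda_1)+\beta^2\sum_{j\ge2}\varphi_1(\Lambda_j).
\]
Using $S_j$ as a candidate in the minimum that involves $\Lambda_j$, we conclude that
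\begin{equation}\label{dual}
\varphi_\beta(\Lambda)-\sum_{j=1}^mc_j^2\tr\bigl(\Lambda_jM(S_j)\bigr)\le V .
\end{equation}

For $\delta>0$, relax the matrix constraints in \eqref{sdp} to $M(S)\preceq c_j^2M(S_j)+\delta I$. The map $M$ is convex in the semidefinite order, and $S=I$ satisfies the relaxed constraints strictly. We apply Lagrange duality under Slater's condition on the convex set $\{S:0\le S_{ii}\le1\}$ (Luenberger, 1969, Section 8.3). It provides $\Lambda_j\succeq0$ such that the optimal value of the relaxed program equals
\[
\varphi_\beta\Bigl(\sum_j\Lambda_j\Bigr)-\sum_jc_j^2\tr\bigl(\Lambda_jM(S_j)\bigr)-\delta\sum_j\tr\Lambda_j .
\]
By \eqref{dual}, this is at most $V$. The minimizers are therefore bounded as $\delta\to0$. Any limit point is feasible for \eqref{sdp} and has $J_\beta\le V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_fixed}]
With $\beta=1$, the constraints state that $\|(I-S)u\|\le\|(I-S_j)u\|$ for all $u$ and $j$. Lemma~\ref{lem_sdp} gives $v(S)\le\sum_jv(S_j)$. For any decomposition of $f^*$,
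\[
b(S,f^*)\le\sum_jb(S,f_j)\le\sum_jb(S_j,f_j),
\]
which proves \eqref{fixed}. The last claim follows from $\sum_jv(S_j)\le(\sum_jv(S_j)^{1/2})^2$ and the triangle inequality in $\RR^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_random}]
Add an independent observation $(X_{n+1},Y_{n+1})$. Let $S=S^{(\beta)}$ be computed at all $n+1$ points, let $D$ be its diagonal part, and put $\theta=f^*(\XX)\in\RR^{n+1}$. As the unique solution of \eqref{sdp}, $S$ is a semialgebraic, hence measurable, function of $(S_1,\dots,S_m)$. Uniqueness also makes it equivariant under permutations.

Coordinate $i$ of $(S-D)\YY$ is thus the prediction \eqref{pred_linear} at $X_i$ from the other $n$ observations. By exchangeability,
\[
\cR(\wh f_\beta)=\frac{\EE\|(S-D)\YY-\theta\|^2}{n+1}
=\frac{\EE\bigl[\|(I-S)\theta+D\theta\|^2+\sigma^2\|S-D\|_F^2\bigr]}{n+1}.
\]
Put $b=\sum_jc_jb_j(f_j)$ and $v=\sum_jc_j^2v_j$. The constraints give $\|(I-S)\theta\|\le\sum_jc_j\|(I-S_j)f_j(\XX)\|$, so $\EE\|(I-S)\theta\|^2\le(n+1)b^2$. Since $S_1$ has zero diagonal, $J_\beta(S_1)=\|S_1\|_F^2$. Lemma~\ref{lem_sdp} then gives
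\[
\EE\bigl[\|S-D\|_F^2+\beta\|D\|_F^2\bigr]=\EE J_\beta(S)\le(n+1)v .
\]
Finally, $0\le D_{ii}\le1$ implies $\|D\theta\|\le B\|D\|_F+\|(|\theta|-B)_+\|$, where $(|\theta|-B)_+$ is taken coordinatewise. Minkowski's inequality yields
\[
\cR(\wh f_\beta)^{1/2}\le(b^2+\sigma^2v)^{1/2}+B(v/\beta)^{1/2}+\bigl\|(|f^*|-B)_+\bigr\|_\rho .
\]
The theorem follows because $v^{1/2}\le\sigma^{-1}(b^2+\sigma^2v)^{1/2}$.
\end{proof}

\end{document}
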